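# On counting Dirichlet-mixed endmembers under an arbitrary Gaussian noise covariance in the high-dimensional regime

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks whether any model of the noise covariance is needed to estimate the number k of endmembers in a hyperspectral image. We observe n i.i.d. pixels with p bands. Each is a Dirichlet mixture of k endmembers, with k fixed, in Gaussian noise whose covariance is unknown and arbitrary. We estimate k from the canonical correlations between the pixels and the powers of a matched filter output. For n ≥ p + 2, the probability of overestimation is controlled at finite sample size. The estimate is consistent when p/n → c < 1 and the Gram matrix of the whitened endmembers has a positive definite limit, however small, outside an explicit set of measure zero. Conversely, if n ≤ p + o(n^{2/3}), no test distinguishes k ≥ 2 endmembers from a single one uniformly in the noise covariance, at any fixed signal-to-noise ratio. Under a non-zero skewness condition, the exponent 2/3 is sharp for this testing problem.**

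***Index Terms*—hyperspectral imaging, number of endmembers, unknown noise covariance, high-dimensional regime, canonical correlations**

## I. Introduction

Unmixing a hyperspectral image starts with deciding how many materials, or *endmembers*, it contains. Jeannin et al. [1] study this problem for i.i.d. pixels $y_1,\dots,y_n\in\mathbb R^p$ distributed as
$$y=As+v.\tag{1}$$
The $k\ge1$ columns of $A$ are the spectral signatures, the abundance vector $s$ is Dirichlet, and $v\sim\mathcal N(0,\Sigma)$ is independent of $s$. Classical estimates of $k$ [2], [3] use the first two sample moments,
$$\bar y=\frac1n\sum_{i=1}^ny_i,\qquad \tilde R=\frac1n\sum_{i=1}^n(y_i-\bar y)(y_i-\bar y)^\top .$$

When $p$ and $n$ are comparable, random matrix theory provides eigenvalue thresholds [4], [5], but these require an estimate of the noise. Consistency has been obtained by restricting $\Sigma$. In [1], $\Sigma$ is Toeplitz, and $k$ is estimated for AR(1) noise, given an upper bound on $k$ and a conjecture on the largest noise eigenvalue. The methods of [6], [7] whiten the data with a Toeplitz estimate, and [8] locates the edge of a general noise spectrum by bootstrap. These approaches count a source when it pushes an eigenvalue out of the noise bulk. Some restriction on $\Sigma$ is unavoidable with two moments only, since the covariance of $As$ can be absorbed into $\Sigma$.

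We ask whether model (1) itself requires such a restriction. As $s$ is not Gaussian, $k-1$ is the dimension of a non-Gaussian subspace in the sense of [9], and this dimension can be tested when $p$ is fixed [10]. In high dimension this route looks unpromising. For a symmetric two-component mixture with unknown covariance, the polynomial-time method of [11] uses about $p^2$ samples, which is conjectured there to be necessary.

Model (1) has one more feature: the pixels are not centered, and their mean lies in the span of the endmembers. With known white noise, a non-zero mean is known to remove the detection threshold of low-rank models [12]. We show that it can also replace all knowledge of $\Sigma$.

In Section II, we construct an estimate of $k$ whose overestimation probability is controlled for every $\Sigma\succ0$, as soon as $n\ge p+2$. In Section III, we prove that it is consistent when $p/n\to c<1$, for almost every limiting Gram matrix of the whitened endmembers. This includes endmembers far below the phase transition of [1]. In Section IV, we show that no method can succeed uniformly in $\Sigma$ when $n\le p+o(n^{2/3})$. Under a skewness condition, this is the exact order for telling one endmember from several. The results are theoretical, and no experiment is reported.

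## II. Canonical correlations of a filter output

Let $Y=[y_1,\dots,y_n]$, $S=[s_1,\dots,s_n]$ and $\tilde Y=Y-\bar y\mathbf 1^\top$. We write $P_{\mathcal U}$ for the orthogonal projector onto a subspace $\mathcal U$, and $\mathcal U\ominus\mathcal U'$ for the orthogonal complement of $\mathcal U'$ in $\mathcal U$. This section does not use the Dirichlet distribution.

***Assumption** 1: We have $k\le p\le n-2$, and the entries of each $s_i$ sum to one. The noise vectors are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and are independent of $S$.*

A *filter* is a measurable function $w\in\mathbb R^p$ of $(\bar y,\tilde R)$ which is almost surely (a.s.) non-zero. Its output is $z=\tilde Y^\top w\in\mathbb R^n$. Let $\mathcal V$ be the row space of $\tilde Y$, which a.s. has dimension $p$. For $2\le D\le n-p$, define
$$\mathcal F_D=\{f(z):f\text{ a polynomial},\ \deg f\le D\}\ominus\operatorname{span}(\mathbf 1,z),$$
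where $f$ acts entrywise. Let $\hat\lambda_1\ge\hat\lambda_2\ge\dots$ be the eigenvalues of the compression of $P_{\mathcal V}$ to $\mathcal F_D$, padded with zeros. They are the squared canonical correlations between the pixels and the nonlinear part of the powers of $z$. This is an inverse regression [13] whose response is built from the data, and it is related to the normality test of [14].

For independent white $a\times a$ Wishart matrices $W_1,W_2$ with $h$ and $e\ge a$ degrees of freedom, Roy's largest root is
$$\Theta(a,h,e)=\max_{x\ne0}\frac{x^\top W_1x}{x^\top(W_1+W_2)x}.$$
It is stochastically increasing in $a$ and $h$. It is distributed as the norm of the compression, to a fixed $a$-dimensional subspace, of a uniformly distributed projector of rank $h$ in $\mathbb R^{h+e}$ [15]. Let $\vartheta_n(\delta)$ be the $(1-\delta)$-quantile of $\Theta(D-1,p-1,n-p-1)$, and set
$$\hat k_n=1+\#\{j:\hat\lambda_j>\vartheta_n(\delta)\}.\tag{2}$$

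We analyze (2) in coordinates which separate signal from noise. Put $r=k-1$. The differences between the columns of $A$ span at most $r$ dimensions, so there is an invertible $L$ such that
$$L\Sigma L^\top=I,\qquad LA=\begin{bmatrix}B_n\\ \nu_n\mathbf 1^\top\end{bmatrix},\qquad LY=\begin{bmatrix}T\\N\end{bmatrix},\tag{3}$$
where $B_n$ and $T$ have $r$ rows. The matrix $N-\nu_n\mathbf 1^\top$ is standard Gaussian and independent of $(S,T)$. Let $\tilde T=T-\bar t\mathbf 1^\top$ be the centered version of $T$, with columns $\tilde t_i$ and row space $\mathcal T$. Define
$$\mathcal K=\mathcal T+\mathbb Rz,\qquad\mathcal W=\mathcal V\ominus\mathcal K .$$
The next lemma adapts the invariance argument behind the exact tests of [16].

***Lemma** 1: Under Assumption 1, the following holds for any filter. Given $(S,T)$, the vector $z'=z-P_{\mathcal T}z$ is spherically symmetric in $\mathbf 1^\perp\ominus\mathcal T$. Given $(S,T,z)$, the space $\mathcal W$ is uniformly distributed among the subspaces of $\mathbf 1^\perp\ominus\mathcal K$ of dimension $p-\dim\mathcal K$.*

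*Proof:* Condition on $(S,T)$. Draw $O$, independently of $Y$, uniformly from the group of orthogonal matrices fixing $\mathbf 1$ and every vector of $\mathcal T$. Then $TO=T$, and $NO$ is distributed as $N$, so $YO$ is distributed as $Y$.

Replacing $Y$ by $YO$ leaves $\bar y$, $\tilde R$ and hence $w$ unchanged. It maps $(z,\mathcal W)$ to $(O^\top z,O^\top\mathcal W)$, which gives the first claim. Given $Y$ and $O^\top z$, the law of $O^\top$ is invariant under left multiplication by the orthogonal matrices fixing $\mathbf 1$, $\mathcal T$ and $O^\top z$. This gives the second claim. ∎

***Theorem** 1: Under Assumption 1, for any filter, any $2\le D\le n-p$ and any $\delta\in(0,1)$,*
$$\mathbb P(\hat k_n>k)\le\delta .$$

*Proof:* Let $\mathcal F^0=\mathcal F_D\cap\mathcal K^\perp$. Since $\mathcal F_D$ is already orthogonal to the non-zero vector $z\in\mathcal K$, the codimension of $\mathcal F^0$ in $\mathcal F_D$ is at most $\dim\mathcal K-1\le k-1$. On $\mathcal F^0$ we have $P_{\mathcal V}=P_{\mathcal W}$. By the Courant–Fischer theorem, $\hat\lambda_k$ is at most the norm of the compression of $P_{\mathcal W}$ to $\mathcal F^0$.

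By Lemma 1, given $(S,T,z)$, this norm is distributed as $\Theta(\dim\mathcal F^0,p-\dim\mathcal K,n-p-1)$. It is therefore stochastically smaller than $\Theta(D-1,p-1,n-p-1)$. Finally, $\hat k_n>k$ if and only if $\hat\lambda_k>\vartheta_n(\delta)$. ∎

The threshold depends only on $n$, $p$, $D$ and $\delta$. In particular, isolated large eigenvalues of $\Sigma$ are not mistaken for endmembers.

## III. The special case of the matched filter

From now on we use the filter matched to the mean pixel,
$$w=\tilde R^{-1}\bar y .$$
Its output $z$, and hence $\hat k_n$, is unchanged when the pixels are multiplied by an invertible matrix.

***Assumption** 2: The $s_i$ are i.i.d. Dirichlet with parameter $\alpha\in(0,\infty)^k$, where $k$ and $\alpha$ do not depend on $n$. Moreover, $\Omega_n=A^\top\Sigma^{-1}A\to\Omega\succ0$.*

Put $\alpha_0=\sum_j\alpha_j$, let $m=\alpha/\alpha_0$ and $\Gamma$ be the mean and covariance of $s$, and define
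$$b=(\Omega^{-1}+\Gamma)^{-1}m.\tag{4}$$
If $C=A\Gamma A^\top+\Sigma$, then $A^\top C^{-1}A=(\Omega_n^{-1}+\Gamma)^{-1}$. Thus $b_j$ is the limiting response of the $j$-th endmember to the population filter $C^{-1}Am$. We denote by $\ell$ the number of distinct entries of $b$.

In the coordinates (3), $\Omega_n$ is the Gram matrix of the columns of the square matrix obtained by appending the row $\|\nu_n\|\mathbf 1^\top$ to $B_n$. Hence $\|\nu_n\|^2\to\nu^2:=1/(\mathbf 1^\top\Omega^{-1}\mathbf 1)>0$. After rotating the first $r$ coordinates, we may assume that $B_n\to B$, and then $[B^\top,\mathbf 1]$ is invertible. Define
$$\beta=(I+B\Gamma B^\top)^{-1}Bm,\qquad q=\beta^\top Bm .$$
Since $\Gamma\mathbf 1=0$, computing $A^\top C^{-1}Am$ in these coordinates gives
$$b=B^\top\beta+\nu^2\mathbf 1.\tag{5}$$
Below, $\xi\sim\mathcal N(0,I_r)$, $g\sim\mathcal N(0,1)$ and $s$ are independent.

Although $\tilde R$ is not consistent, its error only adds Gaussian noise to the filter output.

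***Lemma** 2: Under Assumptions 1 and 2, if $n-p\to\infty$, then $z_i=\hat\beta^\top\tilde t_i+\varsigma_ne_i$, where $\hat\beta\to\beta$ in probability,*
$$\varsigma_n^2=\frac{n\nu^2+p(1+q)}{n-p}\,(1+o_{\mathbb P}(1)),\tag{6}$$
*and, for every fixed polynomial $F$,*
$$\frac1n\sum_{i=1}^nF(\tilde t_i,e_i)=\mathbb E\,F\big(B_n(s-m)+\xi,\ g\big)+O_{\mathbb P}(n^{-1/2}).\tag{7}$$

*Proof:* The vector $z$ is the unique element of $\mathcal V$ such that $\tilde Yz=n\bar y$. The first $r$ equations give $P_{\mathcal T}z=\tilde T^\top\hat\beta$ with $\hat\beta=n(\tilde T\tilde T^\top)^{-1}\bar t$. By the law of large numbers, $\hat\beta\to\beta$ and $\|\tilde T^\top\hat\beta\|^2/n\to q$.

Let $P$ be the projector onto $\mathbf 1^\perp\ominus\mathcal T$. The vector $z'$ lies in the row space of $NP$, and the remaining equations read
$$NPz'=h:=N(\mathbf 1-\tilde T^\top\hat\beta).$$
Given $T$, the vector $h$ is $\mathcal N\big(n\nu_n,(n+\|\tilde T^\top\hat\beta\|^2)I_{p-r}\big)$. It is independent of $NPN^\top$, which is white Wishart with $n-1-r$ degrees of freedom. By the classical law of inverse Wishart quadratic forms [15],
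$$\|z'\|^2=h^\top(NPN^\top)^{-1}h=\|h\|^2/\chi^2_{n-p}.$$
Moreover, $\|h\|^2/n^2=\nu^2+(1+q)p/n+o_{\mathbb P}(1)$.

By Lemma 1, we can write $z'=\varsigma_ne$ with $e=P(g_1,\dots,g_n)^\top$, where the $g_i$ are i.i.d. standard Gaussian and independent of $(S,T)$. As $\|e\|^2/n\to1$, we obtain (6).

Finally, $e_i=g_i-\bar g-\hat\gamma^\top\tilde t_i$, where the regression coefficients $\bar g$ and $\hat\gamma$ are $O_{\mathbb P}(n^{-1/2})$. The same bound holds for $\bar t-B_nm$. Expanding $F$ and applying Chebyshev's inequality gives (7). ∎

The second ingredient shows that one scalar output can reveal all the abundances.

***Lemma** 3: Let $\zeta=b^\top s$ and $D\ge2\ell-1$. On the polynomials of degree at most $D$, the linear forms $f\mapsto\mathbb E[s_jf(\zeta)]$, $1\le j\le k$, and $f\mapsto\mathbb Ef'(\zeta)$ span a space of dimension $\ell+1$.*

*Proof:* Adding a constant to all the $b_j$ translates $\zeta$, so we may assume that none vanishes. For small $|x|$, the Cifarelli–Regazzini identity [17] states that
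$$\mathbb E(1-x\zeta)^{-\alpha_0}=\Pi(x):=\prod_j(1-xb_j)^{-\alpha_j}.$$
Weighting the Dirichlet law by $s_j$ raises $\alpha_j$ by one. Let $f_x(\zeta)=(1-x\zeta)^{-\alpha_0-1}$. Weighting once, and then twice using $\sum_{i,j}s_is_j=1$, we get
$$\mathbb E[s_jf_x(\zeta)]=\frac{\Pi(x)}{\alpha_0}\frac{\alpha_j}{1-xb_j},\qquad \mathbb Ef_x'(\zeta)=\frac{\Pi(x)}{\alpha_0}\,x\big(\phi_1(x)^2+\phi_2(x)\big),$$
where $\phi_a(x)=\sum_j\alpha_j(1-xb_j)^{-a}$.

The coefficient of $x^i$ in $f_x$ is a positive multiple of $\zeta^i$. Hence the form $\sum_jc_j\mathbb E[s_jf]+c_0\mathbb Ef'$ vanishes up to degree $D$ if and only if
$$R(x)=\sum_j\frac{c_j\alpha_j}{1-xb_j}+c_0\,x\big(\phi_1(x)^2+\phi_2(x)\big)$$
is $O(x^{D+1})$. This rational function vanishes at infinity and can be written with a denominator of degree $2\ell$. Its numerator then has degree at most $2\ell-1\le D$, so the condition is equivalent to $R\equiv0$.

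Let $a>0$ be the sum of the $\alpha_i$ for which $b_i=b_j$. The coefficient of $(1-xb_j)^{-2}$ in $R$ is $c_0(a^2+a)/b_j$. Thus $R\equiv0$ exactly when $c_0=0$ and $\sum_ic_i\alpha_i=0$ on each of the $\ell$ level sets of $b$. The relations among the $k+1$ forms therefore have dimension $k-\ell$. ∎

***Theorem** 2: Under Assumptions 1 and 2, let $p/n\to c\in[0,1)$ and fix $D\ge\max(2,2\ell-1)$. There are constants $\varrho_1\ge\dots\ge\varrho_{D-1}\ge0$ such that*
$$\hat\lambda_j\xrightarrow[n\to\infty]{\mathbb P}c+(1-c)\varrho_j,$$
*and $\varrho_j>0$ if and only if $j\le\ell-1$.*

*Proof:* Put $t=B(s-m)+\xi$ and
$$Z=\beta^\top t+\varsigma g,\qquad\varsigma^2=\frac{\nu^2+c(1+q)}{1-c}>0.$$
Let $\mathcal F$ be the space of variables $f(Z)$, $\deg f\le D$, which are orthogonal in $L^2$ to $1$ and $Z$. It has dimension $D-1$. Let $K$ be the compression to $\mathcal F$ of the $L^2$ projector onto the span of $g$ and the entries of $t$.

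The space $\mathcal K$ is spanned by $e$ and the rows of $\tilde T$. By Lemma 2, all joint empirical moments of $(\tilde t_i,e_i,z_i)$ converge to those of $(t,g,Z)$. In the Gram–Schmidt bases, the compression of $P_{\mathcal K}$ to $\mathcal F_D$ thus converges to $K$.

Let $x,x'$ be two of these basis vectors of $\mathcal F_D$. Lemma 1, the concentration of the Beta distribution and polarization give
$$x^\top P_{\mathcal W}x'=c\,x^\top(I-P_{\mathcal K})x'+o_{\mathbb P}(1).$$
Hence the compression of $P_{\mathcal V}=P_{\mathcal K}+P_{\mathcal W}$ converges to $cI+(1-c)K$. We take for $\varrho_j$ the eigenvalues of $K$, and it remains to find its rank.

The kernel of $K$ consists of the $f(Z)$, $\deg f\le D$, which are orthogonal to $1$, $t$ and $g$. Gaussian integration by parts, used similarly in [9], gives
$$\mathbb E[gf(Z)]=\varsigma\,\mathbb Ef'(Z),\qquad \mathbb E[tf(Z)]=B\,\mathbb E[(s-m)f(Z)]+\beta\,\mathbb Ef'(Z).$$
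Since $\varsigma>0$ and $[B^\top,\mathbf 1]$ is invertible, the kernel is defined by $\mathbb E[sf(Z)]=0$ and $\mathbb Ef'(Z)=0$.

By (5), $Z$ is the sum of $\zeta$ and an independent Gaussian variable. Convolution with a Gaussian law is a bijection of the polynomials of degree at most $D$, and it commutes with differentiation. By Lemma 3, the kernel has dimension $(D+1)-(\ell+1)$. Hence $K$ has rank $\ell-1$. ∎

Combining the two theorems yields consistency.

***Proposition** 1: Under Assumptions 1 and 2, suppose that $p/n\to c<1$ and that the entries of $b$ are distinct. Define $\hat k_n$ by (2) with the matched filter, a degree $D_n\to\infty$ and a level $\delta_n\to0$ such that $D_n+\log(1/\delta_n)=o(n)$. Then $\mathbb P(\hat k_n=k)\to1$.*

*Proof:* By Theorem 1, $\mathbb P(\hat k_n>k)\to0$, which settles the case $k=1$. Let $k\ge2$.

The largest singular value of an $a\times h$ standard Gaussian matrix exceeds $\sqrt h+\sqrt a+x$ with probability at most $e^{-x^2/2}$. For $h\ge a$, the smallest falls below $\sqrt h-\sqrt a-x$ with at most the same probability [18]. Use $\Theta/(1-\Theta)\le\lambda_{\max}(W_1)/\lambda_{\min}(W_2)$ and take $x^2=2\log(2/\delta_n)$. This gives $\limsup\vartheta_n(\delta_n)\le c$.

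The spaces $\mathcal F_D$ increase with $D$, and so does $\hat\lambda_{k-1}$. By Theorem 2 with $D=2k-1$, it stays above a constant larger than $c$ with probability tending to one. ∎

***Remark** 1:* The vector $b$ is a rational function of $\Omega$. For $\Omega=\varepsilon\operatorname{diag}(j/m_j)$, it equals $\varepsilon(1,\dots,k)^\top+O(\varepsilon^2)$. For each $\alpha$, ties therefore occur only on a proper algebraic set of matrices $\Omega$, which has measure zero.

***Remark** 2:* The assumptions of [1] keep $\Omega_n$ in a compact set of positive definite matrices, so Assumption 2 holds along subsequences. For $c<1$ and in the absence of ties, Proposition 1 dispenses with the Toeplitz and AR(1) structures, the upper bound on $k$, the conjecture and the separation condition $\gamma_k>\mathsf w_+$ of [1]. We make no consistency claim when $\Omega_n$ diverges, since the noise level (6) may then diverge too. Theorem 1 remains valid in that case.

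***Remark** 3:* Some condition on $b$ is necessary, even with known white noise. Suppose that $k\geq2$, $c>0$ and all the $b_j$ are equal, so that $Bm=0$ by (5). Take $\Sigma=I$ and $A=\mu\mathbf 1^\top+UB$, where $\|\mu\|=\nu$ and $U$ is a uniform orthonormal $r$-frame of $\mu^\perp$. Then $A^\top A=\Omega$.

We apply the second moment method, as in [19]. The likelihood ratio against the single endmember $\mu$ has second moment $\mathbb E\exp\operatorname{tr}(U^\top U'X)$, where $X=\sum_i(Bs_i')(Bs_i)^\top$ and primes denote independent copies. By concentration on the orthogonal group, this is at most $\mathbb E\exp(C_0\|X\|_F^2/p)$ for an absolute constant $C_0$. By Hoeffding's inequality, the latter stays bounded when $\|\Omega\|^2/c$ is small enough. No test is then consistent.

## IV. The minimal number of pixels

We now examine the restriction $c<1$. Fix $k\ge2$, $\alpha$ and $\Omega\succ0$, and let $A$ be any $p\times k$ matrix of rank $k$. Consider two hypotheses in which only the noise covariance is unknown.

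- Under $H_0$, there is a single endmember $Am$, and $\Sigma\succ0$ is arbitrary.
- Under $H_1$, the endmembers are the columns of $A$, the abundances are i.i.d. Dirichlet$(\alpha)$, and $\Sigma\succ0$ is arbitrary subject to $A^\top\Sigma^{-1}A=\Omega$.

The minimax risk over all tests $\psi$ is
$$\mathcal R_n=\inf_\psi\Big(\sup_{H_0}\mathbb E\psi+\sup_{H_1}\mathbb E(1-\psi)\Big).$$
A test which ignores the data has risk one. We also need the third central moment
$$\mu_3=\mathbb E\big(b^\top(s-m)\big)^3=\frac{2\sum_jm_j(b_j-b^\top m)^3}{(\alpha_0+1)(\alpha_0+2)}.$$
By the argument of Remark 1, it is non-zero for almost every $\Omega$, unless $k=2$ and $\alpha_1=\alpha_2$.

***Theorem** 3: (i) If $(n-p)^+=o(n^{2/3})$, then $\mathcal R_n\to1$.*

*(ii) If $(n-p)/n^{2/3}\to+\infty$ and $\mu_3\ne0$, then $\mathcal R_n\to0$. This is achieved by a test on the sample skewness of $z$, which does not use $A$, $\alpha$ or $\Omega$.*

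Part (i) relies on a conditional central limit theorem for random projections. General bounds of this kind appear in [20]. We need one which is valid up to $o(n^{2/3})$ projections.

***Lemma** 4: Fix $\rho\in(0,1)$ and a centered sub-Gaussian law on $\mathbb R^k$ with identity covariance. Let $X$ have $n$ i.i.d. columns $x_i$ with this law, and let $U=\sqrt\rho\,X+\sqrt{1-\rho}\,\Xi$, where $\Xi$ is an independent standard Gaussian matrix. Let $Q$ be an independent, uniformly distributed $n\times d$ matrix with orthonormal columns. If $d=o(n^{2/3})$, the expected total variation distance between the law of $UQ$ given $Q$ and the standard Gaussian law tends to zero.*

*Proof:* The distance increases with $d$, so we may assume that $d\to\infty$. Choose $\varepsilon>0$ such that $2(1+\varepsilon)\rho<1+\rho$, and let $\mathcal E=\{\|XX^\top\|\le(1+\varepsilon)n\}$. Given $Q$, let $\Lambda$ be the density of the measure $\mathbb P(\mathcal E,\ UQ\in\cdot\,)$ with respect to the standard Gaussian law. Under that law, $\mathbb E\Lambda=\mathbb P(\mathcal E)\to1$. It suffices to prove that $\limsup\mathbb E\Lambda^2\le1$.

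*Step 1: the second moment.* Let $X'$ be an independent copy of $X$, with corresponding event $\mathcal E'$, and put
$$G=\frac1n\begin{bmatrix}X\\X'\end{bmatrix}\begin{bmatrix}X\\X'\end{bmatrix}^\top,\qquad J=\begin{bmatrix}I&\rho I\\\rho I&I\end{bmatrix},\qquad M=I-J^{-1},\qquad H=G^{1/2}MG^{1/2}.$$
A Gaussian integral (Mehler's formula) and the invariance of $Q$ give
$$\mathbb E\Lambda^2=(1-\rho^2)^{-kd/2}\,\mathbb E\big[1_{\mathcal E\cap\mathcal E'}\,e^{\operatorname{tr}(HW)/2}\big],$$
where $W/n$ is the upper left $2k\times2k$ block of $QQ^\top$. This block has the matrix Beta law [15]. Equivalently, the density of $W$ is proportional to the white Wishart density with $d$ degrees of freedom times $e^{\Phi(W)}$, where
$$\Phi(W)=\tfrac12\operatorname{tr}W+\tfrac12(n-d-2k-1)\log\det(I-W/n)$$
for $W\prec nI$, and $\Phi=-\infty$ otherwise.

*Step 2: integration over $W$.* All bounds in this step are uniform on $\mathcal E\cap\mathcal E'$. There $\|G\|\le2(1+\varepsilon)$, and $\lambda_{\max}(M)=\rho/(1+\rho)$. By the choice of $\varepsilon$, the matrix $\Delta=(I-H)^{-1}$ is positive definite and bounded. Therefore
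$$\mathbb E\big[e^{\operatorname{tr}(HW)/2}\mid G\big]=C_n\det(I-MG)^{-d/2}\,\mathbb E\big[e^{\Phi(W^*)}\mid G\big],$$
where $W^*$ is Wishart with $d$ degrees of freedom and covariance $\Delta$, and $C_n$ depends only on $n,d,k$.

The function $\Phi$ is concave, and its gradient is $O(d/n)$ at matrices of norm $O(d)$. Bounding $\Phi$ by its tangent at $d\Delta$ gives
$$\mathbb E\big[e^{\Phi(W^*)}\mid G\big]\le e^{\Phi(d\Delta)+O(d^3/n^2)}.$$
Conversely, $W^*-d\Delta=O_{\mathbb P}(\sqrt d)$, so $\Phi(W^*)-\Phi(d\Delta)=O_{\mathbb P}(d^{3/2}/n)=o_{\mathbb P}(1)$. The conditional expectation thus equals $e^{\Phi(d\Delta)+o(1)}$.

Next, $\|\Delta-J\|=O(\|G-I\|)$, which gives
$$\Phi(d\Delta)-\Phi(dJ)=O\big(d^2\|G-I\|/n\big)=O\big(d\|G-I\|^2+d^3/n^2\big).$$
Since $(I-M)^{-1}M=J-I$, a Taylor expansion at $G=I$ gives, with $\eta=\rho d/n$,
$$-\frac d2\log\frac{\det(I-MG)}{\det(I-M)}=\eta\sum_ix_i^\top x_i'+O\big(d\|G-I\|^2\big).$$
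Altogether, for some $C_n'$ which does not depend on the law of the $x_i$,
$$\mathbb E\Lambda^2=(1+o(1))\,C_n'\,\mathbb E\Big[1_{\mathcal E\cap\mathcal E'}\exp\Big(\eta\sum_ix_i^\top x_i'+O\big(d\|G-I\|^2\big)\Big)\Big].\tag{8}$$

*Step 3: comparison with the Gaussian case.* Tilt the law of each pair $(x_i,x_i')$ by $e^{\eta x_i^\top x_i'}$. The normalizing constant of the tilted product law is $\exp(nk\eta^2/2+O(n\eta^3))$, and $n\eta^3\to0$.

Under the tilted law, the pairs are i.i.d. and uniformly sub-Gaussian, and $G$ has mean $I+O(\eta)$. By Bernstein's inequality, $G$ deviates from its mean by more than $a$ with probability at most $C_1e^{-na^2/C_1}$, for $a$ in any fixed bounded range. Now $d\eta^2\to0$, $d/n\to0$, and $G$ is bounded on $\mathcal E\cap\mathcal E'$. Hence the tilted expectation of $1_{\mathcal E\cap\mathcal E'}e^{O(d\|G-I\|^2)}$ tends to one, and (8) becomes
$$\mathbb E\Lambda^2=(1+o(1))\,C_n'\,e^{nk\eta^2/2}.$$
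This equivalent is the same for every admissible law of the $x_i$. For the standard Gaussian law we have $\Lambda\le1$, so its upper limit is at most one. ∎

*Proof of Theorem 3:* (i) Multiplying the pixels by a fixed invertible matrix does not change $\mathcal R_n$, so we may take $A^\top=[0,\Omega^{1/2}]$. For a $k\times(p-k)$ matrix $F$, consider the pixels
$$y=L_F\begin{bmatrix}y'\\u\end{bmatrix},\qquad L_F=\begin{bmatrix}I&0\\F&I\end{bmatrix},$$
where $y'\sim\mathcal N(0,I_{p-k})$ is independent of $u\in\mathbb R^k$. If $u$ is $\Omega^{1/2}s$ plus standard Gaussian noise, then $H_1$ holds with $\Sigma=L_FL_F^\top$, because $L_FA=A$. If $u$ is Gaussian with the same mean and covariance, then $H_0$ holds.

Draw the entries of $F$ independently from $\mathcal N(0,a^2)$. Then $1-\mathcal R_n$ is at most the total variation distance between the two resulting laws of $Y$.

Let $Y'$ and $U$ collect the $n$ copies of $y'$ and $u$. Let $Q$ be a uniformly chosen orthonormal basis of $\ker Y'$. It is uniformly distributed and has $d=(n-p+k)^+=o(n^{2/3})$ columns. The data are a function of
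$$\big(Y',\ Q,\ UQ,\ FY'+U(I-QQ^\top)\big).$$
Given $Y'$, the rows of $FY'$ are non-degenerate Gaussian vectors in the row space of $Y'$, with covariance proportional to $a^2$. The rows of $U(I-QQ^\top)$ lie in the same space. Letting $a\to\infty$ with $n$ fixed, we may therefore delete this last term at a vanishing cost in total variation.

It follows that $1-\mathcal R_n$ is at most the expected distance between the two laws of $UQ$ given $Q$. After standardization, $u$ is standard Gaussian under $H_0$. Under $H_1$, it is a bounded vector plus an independent non-degenerate Gaussian vector, so it has the form required by Lemma 4 for $\rho$ close enough to one. Hence $\mathcal R_n\to1$.

(ii) Put $\omega_n=(n-p)^{3/2}/n\to\infty$, and reject $H_0$ when
$$\hat\tau_n=\sqrt n\,\frac{\big|n^{-1}\sum_iz_i^3\big|}{\big(n^{-1}\sum_iz_i^2\big)^{3/2}}>\sqrt{\omega_n}.$$
Under $H_0$, Lemma 1 shows that $z/\|z\|$ is uniform on the unit sphere of $\mathbf 1^\perp$. Thus $\hat\tau_n$ has the same law as for an i.i.d. scalar Gaussian sample. It is $O_{\mathbb P}(1)$, uniformly in $\Sigma$.

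Under $H_1$, Lemma 2 applies along any sequence of admissible $\Sigma$. By (6), both $\varsigma_n^2$ and $n^{-1}\sum_iz_i^2$ are $O_{\mathbb P}(n/(n-p))$. By (7), every third-order empirical moment of $(\tilde t_i,e_i)$ which involves $e_i$ is $O_{\mathbb P}(n^{-1/2})$. Using (5), we get
$$\frac1n\sum_iz_i^3=\mu_3+o_{\mathbb P}(1)+O_{\mathbb P}\big((1+\varsigma_n^3)n^{-1/2}\big)=\mu_3+o_{\mathbb P}(1),$$
because $\varsigma_n^3n^{-1/2}=O_{\mathbb P}(1/\omega_n)$. Since $\mu_3\ne0$, we obtain $\omega_n/\hat\tau_n=O_{\mathbb P}(1)$, and the test rejects with probability tending to one. ∎

For $c>1$, some restriction on the noise covariance, such as the Toeplitz structure of [1], is therefore necessary at every fixed signal-to-noise ratio. For $c<1$ and almost every $\Omega$, Proposition 1 shows that none is needed.

***Remark** 4:* Theorem 3(ii) separates one endmember from several. We do not determine the smallest order of $n-p$ which allows an exact count when $k\ge3$.

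## References

[1] H. Jeannin, F. Bouchard, P. Vallet, G. Ginolhac, and A. Giremus, "On the endmembers detection for hyperspectral imaging in the high-dimensional regime," 2025.

[2] C.-I Chang and Q. Du, "Estimation of number of spectrally distinct signal sources in hyperspectral imagery," *IEEE Trans. Geosci. Remote Sens.*, vol. 42, no. 3, 2004.

[3] J. Bioucas-Dias and J. Nascimento, "Hyperspectral subspace identification," *IEEE Trans. Geosci. Remote Sens.*, vol. 46, no. 8, 2008.

[4] K. Cawse-Nicholson, S. Damelin, A. Robin, and M. Sears, "Determining the intrinsic dimension of a hyperspectral image using random matrix theory," *IEEE Trans. Image Process.*, vol. 22, no. 4, 2013.

[5] A. Halimi, P. Honeine, M. Kharouf, C. Richard, and J.-Y. Tourneret, "Estimating the intrinsic dimension of hyperspectral images using a noise-whitened eigengap approach," *IEEE Trans. Geosci. Remote Sens.*, vol. 54, no. 7, 2016.

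[6] J. Vinogradova, R. Couillet, and W. Hachem, "Estimation of Toeplitz covariance matrices in large dimensional regime with application to source detection," *IEEE Trans. Signal Process.*, vol. 63, no. 18, 2015.

[7] E. Terreaux, E. Jay, F. Pascal, and J.-P. Ovarlez, "A robust framework for model order selection in correlated large-dimensional CES noise," arXiv:2606.06426, 2026.

[8] X. Ding, Y. Hu, and J. Xie, "Bias-corrected multiplier bootstrap inference for spectral edges of large covariance matrices," arXiv:2607.08089, 2026.

[9] G. Blanchard, M. Kawanabe, M. Sugiyama, V. Spokoiny, and K.-R. Müller, "In search of non-Gaussian components of a high-dimensional distribution," *J. Mach. Learn. Res.*, vol. 7, 2006.

[10] K. Nordhausen, H. Oja, D. E. Tyler, and J. Virta, "Asymptotic and bootstrap tests for the dimension of the non-Gaussian subspace," arXiv:1701.06836, 2017.

[11] D. Davis, M. Díaz, and K. Wang, "Clustering a mixture of Gaussians with unknown covariance," arXiv:2110.01602, 2021.

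[12] T. Lesieur, F. Krzakala, and L. Zdeborová, "Constrained low-rank matrix estimation: phase transitions, approximate message passing and applications," *J. Stat. Mech.*, 2017.

[13] K.-C. Li, "Sliced inverse regression for dimension reduction," *J. Amer. Statist. Assoc.*, vol. 86, 1991.

[14] D. R. Cox and N. J. H. Small, "Testing multivariate normality," *Biometrika*, vol. 65, 1978.

[15] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, 1982.

[16] J. Läuter, E. Glimm, and S. Kropf, "Multivariate tests based on left-spherically distributed linear scores," *Ann. Statist.*, vol. 26, 1998.

[17] D. M. Cifarelli and E. Regazzini, "Distribution functions of means of a Dirichlet process," *Ann. Statist.*, vol. 18, 1990.

[18] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, North-Holland, 2001.

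[19] A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra, "Optimality and sub-optimality of PCA I: Spiked random matrix models," *Ann. Statist.*, vol. 46, 2018.

[20] G. Reeves, "Conditional central limit theorems for Gaussian projections," in *Proc. IEEE Int. Symp. Inf. Theory*, 2017.
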